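# The Value of Measuring the Scheduling Parameter for Robust Invariant Sets of Euler-Discretized LPV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the maximal *Robust Control Invariant* (RCI) set of a polytopic *Linear Parameter-Varying* (LPV) system can shrink when the controller is denied the scheduling parameter. We consider Euler models with a small step $h$, arbitrary parameter variation, and separate 0-symmetric polytopic bounds on state, input and disturbance. The scheduled problem is assumed strictly feasible. In the worst case over the plants with given input and disturbance channels, the relative shrinkage has exactly one of four orders: $0$, $h$, $\sqrt h$ or $1$. Three nested conditions on the channels decide which. In particular, the shrinkage vanishes with $h$ whenever the input matrix or the disturbance matrix is constant. For a fixed polytope kept invariant by an affinely scheduled gain, with a constant disturbance matrix, the sharp order is $h^{2/3}$ for one scheduling variable and $\sqrt h$ for two. The saving in complexity, however, need not vanish. We give plants for which a scheduled gain keeps a box invariant, while every RCI polytope that does not use the measurement has exponentially many facets.

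## 1 Introduction

An RCI set certifies that state and input constraints can be respected forever despite disturbances. For LPV systems there are two versions of this certificate, depending on whether the controller reads the scheduling parameter.

Gupta, Mejari, Falcone and Piga [1] introduced parameter-dependent RCI (PD-RCI) polytopes, computed together with a scheduled linear gain. Mulagaleti et al. [2] added bounds on the rate of the parameter. The motivation is that the measurement should give larger and simpler sets, and the evidence is numerical.

The existing theory is qualitative. Blanchini [3] proved that, for continuous-time systems with a convex set of models, stabilizability by scheduled state feedback implies stabilizability without the measurement. This fails in discrete time [4, 5]. To our knowledge, it was not known how large the difference between the invariant sets can be, or which features of the model create it.

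This paper answers these questions for Euler models with a small step $h$, under the symmetry and strict feasibility assumptions of Section 3.

- *Size of the sets.* For every choice of input and disturbance channels, the worst-case loss from discarding the measurement has order $0$, $h$, $\sqrt h$ or $1$. We give necessary and sufficient conditions for each case (Theorems 1 and 2).
- *Affine gains.* For a fixed design of the form used in [1], with a constant disturbance matrix and one scheduling variable, the loss is $O(h^{2/3})$. The exponent is sharp, and it drops to $1/2$ with a second variable (Theorem 3).
- *Complexity of the sets.* Even when the loss in size tends to zero, the number of facets needed in dimension $n$ can rise from $2n$ to at least $2^{n-1}$ (Theorem 4).

Several tools are borrowed. The $\sqrt h$ upper bound adapts the extremal aiming of Krasovskii and Subbotin [6] to an infinite horizon with hard constraints. The same idea underlies Blackwell's approachability theorem [7], whose fast and slow rates for a fixed repeated game are studied in [8]. The $O(h)$ bound uses an argument related to error diffusion [9]. Exponential weights, lower bounds by random play [10], and defensive forecasting [11] come from sequential prediction.

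Sections 2 and 3 contain preliminaries and the problem statement. Upper bounds are derived in Section 4 and matching lower bounds in Section 5. Sections 6 and 7 treat affine gains and complexity, and Section 8 revisits the examples of [1].

**Notation:** $\mathbb B$ is the closed Euclidean unit ball, $|\cdot|$ the Euclidean norm, $e_k$ the $k$-th unit vector and $\mathbf 1$ the vector of ones. Sums of sets are Minkowski sums, and $\sigma_{\mathcal U}(v)=\max_{u\in\mathcal U}v^Tu$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the plant, and in Section 6 on the given design, but never on $h$.

## 2 Preliminaries

Two known facts are needed.

**Lemma 1 (Minimax theorem).** If $\phi(u,\xi)$ is affine in each argument, and each argument ranges over a nonempty polytope, then $\min_u\max_\xi\phi=\max_\xi\min_u\phi$.

**Lemma 2 (Defensive forecasting [11]).** Let $F_+,F_-$ be continuous on $[-1,1]$ and satisfy $(1+m)F_+(m)+(1-m)F_-(m)\le0$ for all $m$. Then $F_+(m)\le 0$ and $F_-(m)\le0$ for some $m$.

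Indeed, the closed sets $\{F_+\le0\}\ni1$ and $\{F_-\le0\}\ni-1$ cover the interval, so they meet.

## 3 Problem Statement

Consider the Euler model
$$x^+=x+hf(x,u,\xi,w),\qquad f=A(\xi)x+B(\xi)u+E(\xi)w. \tag{1}$$
Here $x\in\mathbb R^n$, the parameter $\xi$ lies in the unit simplex $\Xi\subset\mathbb R^N$, and $(A,B,E)(\xi)=\sum_k\xi_k(A_k,B_k,E_k)$. The constraints are $x\in\mathcal X$ and $u\in\mathcal U$, and the disturbance satisfies $w\in\mathcal W$. These three sets are nonempty 0-symmetric polytopes. The matrices and sets together form a *plant*, which does not depend on $h$.

**Definition 1.** A set $S\subseteq\mathcal X$ is

- *scheduled RCI* if, for every $x\in S$ and $\xi\in\Xi$, some $u\in\mathcal U$ gives $x^+\in S$ for all $w\in\mathcal W$;
- *unscheduled RCI* if, for every $x\in S$, some $u\in\mathcal U$ gives $x^+\in S$ for all $\xi\in\Xi$ and $w\in\mathcal W$.

A family of slices $\mathcal S(\xi)\subseteq\mathcal X$ is *PD-RCI* if, for every $\xi$ and $x\in\mathcal S(\xi)$, some $u\in\mathcal U$ gives $x^+\in\mathcal S(\xi^+)$ for all $w$ and all admissible $\xi^+$. Unless stated otherwise, every $\xi^+\in\Xi$ is admissible.

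Both RCI properties are preserved by unions, convex hulls, closures and reflection in the origin. Hence there are maximal sets $\Omega^{\rm u}_h\subseteq\Omega^{\rm s}_h$, unscheduled and scheduled respectively. They are compact, convex and 0-symmetric.

Memory does not help an unscheduled controller, since the states reachable under any safe controller of this kind form an unscheduled RCI set. The intersection of the slices of a PD-RCI family is scheduled RCI, and each slice is steered into it in one step. Thus every slice lies within distance $Ch$ of $\Omega_h^{\rm s}$.

**Assumption 1 (Strict feasibility).** There are $h_0,\mu>0$ and a nonempty compact convex 0-symmetric set $S_0$ with $S_0+\mu\mathbb B\subseteq\mathcal X$ such that the following holds at $h=h_0$. For every $x\in S_0$ and $\xi\in\Xi$, some $u\in\mathcal U$ gives
$$x^++h\mu\mathbb B\subseteq S_0\quad\text{for all }w\in\mathcal W. \tag{2}$$

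By convexity, (2) then holds for all $h\le h_0$. The assumption concerns the scheduled problem only.

We measure the value of the measurement by the *loss*
$$\delta(h)=\min\{\delta\in[0,1]:(1-\delta)\Omega^{\rm s}_h\subseteq\Omega^{\rm u}_h\},$$
with $\delta(h)=1$ if $\Omega^{\rm u}_h$ is empty. In particular, $\operatorname{vol}\Omega^{\rm u}_h\ge(1-\delta(h))^n\operatorname{vol}\Omega^{\rm s}_h$.

The data $((B_k,E_k)_{k\le N},\mathcal U,\mathcal W)$ are called the *channels*. A plant *has these channels* if it uses the same sets and matrices, the latter possibly padded with zero rows. Its matrices $A_k$ and its set $\mathcal X$ are free.

**Problem 1.** For given channels, find the worst order of $\delta(h)$, as $h\to0$, among the plants that have these channels and satisfy Assumption 1.

**Problem 2.** For a polytope kept invariant by a gain $K(\xi)=\sum_k\xi_kK_k$, find the cost of discarding the measurement, both in size and in number of facets.

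## 4 Sufficient Conditions for Invariance without Scheduling

### 4.1 Three conditions on the channels

For $p\in\mathbb R^n$ and $a\in\mathbb R^N$, put $\ell=a^T\xi+p^T(B(\xi)u+E(\xi)w)$ and
$$\underline H(p,a)=\max_{\xi\in\Xi}\min_{u\in\mathcal U}\max_{w\in\mathcal W}\ell,\qquad \overline H(p,a)=\min_{u\in\mathcal U}\max_{\xi\in\Xi}\max_{w\in\mathcal W}\ell .$$
The conditions are:

- **(C0)** $\sigma_{\mathcal U}(\sum_kB_k^Tp_k)=\sum_k\sigma_{\mathcal U}(B_k^Tp_k)$ for all $p_1,\dots,p_N$.
- **(C1)** $\sigma_{\mathcal U}(\sum_kB_k^Tp)=\sum_k\sigma_{\mathcal U}(B_k^Tp)$ for all $p$.
- **(C2)** $\underline H(p,a)=\overline H(p,a)$ for all $p$ and $a$.

None of them is affected by zero padding. Condition (C2) is a saddle-point condition of Isaacs type. Condition (C1) says that, for each $p$, a single input minimizes all the functions $p^TB_ku$. Hence (C0) $\Rightarrow$ (C1) $\Rightarrow$ (C2).

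**Remark 1.** Let $\mathcal U$ be a full-dimensional box. Then (C0) means that each column of $B$ is nonzero at no more than one vertex of $\Xi$. Condition (C1) means that the vertex values of each column are nonnegative multiples of one vector, so an actuator may change its strength but not its direction. For any $\mathcal U$, a constant $B$ gives (C1), and a constant $E$ gives (C2) by Lemma 1.

### 4.2 From scheduled to unscheduled invariance

The first lemma is one step of extremal aiming [6].

**Lemma 3.** Assume (C2). Let $Y\subseteq\mathcal X$ and $G\subseteq\mathbb R^n$. Suppose that for all $y\in Y$, $\xi$ and $w$ there is $u'\in\mathcal U$ with $y+hf(y,u',\xi,w)\in G$. Then for every $x\in Y+\sqrt h\,\mathbb B$ there is $u\in\mathcal U$ with
$$x^+\in G+(\sqrt h+Ch^{3/2})\mathbb B\quad\text{for all }\xi,w.$$

*Proof.* Write $x=y+r$ with $y\in Y$ and $|r|\le\sqrt h$, and set $a_k=r^TA_ky$. Let $\xi^*$ attain $\underline H(r,a)$, and let $w^*$ maximize $r^TE(\xi^*)w$. The hypothesis gives $g=f(y,u',\xi^*,w^*)$ with $y+hg\in G$, and necessarily $r^Tg\ge\underline H(r,a)$.

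Let $u$ attain $\overline H(r,a)$. By (C2), the bounded vector $v=f(y,u,\xi,w)-g$ satisfies $r^Tv\le0$ for all $\xi,w$. Therefore
$$|r+hv|\le(h+Ch^2)^{1/2}\le\sqrt h+Ch^{3/2}.$$
The claim follows from $x^+=(y+hg)+(r+hv)+hA(\xi)r$. ∎

We say that a set $Q$ has *defect* $\varepsilon$ if $Q\subseteq\mathcal X+\varepsilon\mathbb B$ and, for every $x\in Q$, some $u\in\mathcal U$ gives $x^+\in Q+h\varepsilon\mathbb B$ for all $w$ and all vertices $\xi=e_k$. The next lemma removes a defect at a proportional cost.

**Lemma 4.** Let Assumption 1 and (C2) hold, and let $h$ be sufficiently small. If $Q$ has defect $\varepsilon\le\mu/2$, then $(1-2\varepsilon/\mu)Q\subseteq\Omega^{\rm u}_h$.

*Proof.* Apply Lemma 3 with $Y=S_0$ and $G=\{y:y+h\mu\mathbb B\subseteq S_0\}$. For small $h$, the set $Q_0=S_0+\sqrt h\,\mathbb B$ satisfies $Q_0+\frac\mu2\mathbb B\subseteq\mathcal X$, and each $x\in Q_0$ has an input with
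$$x^++\tfrac{h\mu}2\mathbb B\subseteq Q_0\quad\text{for all }\xi,w. \tag{3}$$

The dynamics are affine in $(x,u)$ and affine in $\xi$. So $\operatorname{conv}Q$ has the defect property for all $\xi\in\Xi$. Put $\lambda=2\varepsilon/\mu$. At a point of $(1-\lambda)\operatorname{conv}Q+\lambda Q_0$, apply the corresponding combination of inputs.

The error of the first summand is at most $h\varepsilon=\lambda h\mu/2$, and the margin in (3) absorbs it. Likewise, its constraint violation is at most $\lambda\mu/2$ and is absorbed by the constraint margin of $Q_0$. The combined set is therefore unscheduled RCI. It contains $(1-\lambda)Q$ because $0\in Q_0$. ∎

**Theorem 1.** Let Assumption 1 hold.

1. Under (C0), $\Omega^{\rm u}_h=\Omega^{\rm s}_h$ for every $h$.
2. Under (C1), $\delta(h)\le Ch$ for small $h$.
3. Under (C2), $\delta(h)\le C\sqrt h$ for small $h$. More generally, let $h\le\tau$ with $\tau$ small, and let $\mathcal S(\cdot)$ be PD-RCI under the rate bound $\|\xi^+-\xi\|_\infty\le h/\tau$. Then $(1-C\sqrt\tau)\mathcal S(\xi)\subseteq\Omega^{\rm u}_h$ for all $\xi$, with $C$ independent of $\tau$ and $\mathcal S$.

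*Proof.* **Part 1.** By (C0), the convex sets $\{(B_1u,\dots,B_Nu):u\in\mathcal U\}$ and $\prod_kB_k\mathcal U$ have the same support function, so they coincide. Given $x\in\Omega^{\rm s}_h$, let $u_k$ be its scheduled input at $\xi=e_k$. Choose $u\in\mathcal U$ with $B_ku=B_ku_k$ for all $k$. This input works at every vertex, and hence for every $\xi$.

**Part 2.** By (C1), the polytope $P=\sum_kB_k\mathcal U$ equals $(\sum_kB_k)\mathcal U$. If $P=\{0\}$, Part 1 applies. Otherwise, describe $P$ within its linear span by its facet inequalities $p_i^Tv\le1$.

There is $\eta>0$ such that, for each $v\in P$, the facets with $p_i^Tv>1-\eta$ have a common point. This holds because each of the finitely many families of facets without a common point satisfies $\max_{v\in P}\min_ip_i^Tv<1$.

Put $\mathcal E=(2h/\eta)P$. Given $r\in\mathcal E$, call $i$ *critical* if $p_i^Tr>2h/\eta-2h$. The critical facets have a common point $\sum_kB_ku^*$ with $u^*\in\mathcal U$. If there are none, take $u^*=0$.

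Since $\sum_k\sigma_{\mathcal U}(B_k^Tp_i)=1$, the input $u^*$ maximizes $p_i^TB_ku$ for every $k$ and every critical $i$. Take $u=-u^*$. For any $u'\in\mathcal U$, the number $p_i^TB_k(u-u')$ is at most $0$ for critical $i$ and at most $2$ for the others. Hence
$$r+hB_k(u-u')\in\mathcal E\quad\text{for all }k\text{ and all }u'\in\mathcal U.$$

Now let $x=y+r$ with $y\in\Omega^{\rm s}_h$ and $r\in\mathcal E$, and let $u_k$ be the scheduled input of $y$ at $e_k$. At that vertex,
$$x^+=\big(y+hf(y,u_k,e_k,w)\big)+\big(r+hB_k(u-u_k)\big)+hA_kr .$$
Since $|r|\le Ch$, the set $\Omega^{\rm s}_h+\mathcal E$ has defect $Ch$. Lemma 4 gives the result.

**Part 3.** Let $Y=\operatorname{conv}\bigcup_\xi\mathcal S(\xi)$. Fix $\xi$, $w$ and $y\in\mathcal S(\xi')$. Move the parameter along a line from $\xi'$ to $\xi$ in $\lceil\tau/h\rceil$ steps and then hold it, keeping $w$ constant.

Run the invariance-inducing inputs for $\lceil\sqrt\tau/h\rceil$ steps, that is, for a time $t\in[\sqrt\tau,2\sqrt\tau]$. Let $\bar u\in\mathcal U$ be their average. The final state lies in $Y$ and differs from $y+tf(y,\bar u,\xi,w)$ by at most $C(\tau+t^2)$. Taking a convex combination with $y$ gives
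$$y+hf(y,\bar u,\xi,w)\in Y+Ch\sqrt\tau\,\mathbb B .$$
By convexity, such an input exists for every $y\in Y$.

Lemma 3 now shows that $Y+\sqrt h\,\mathbb B$ has defect $C\sqrt\tau$, and Lemma 4 gives the inclusion. For $\tau=h$ the rate bound is void, and the choice $\mathcal S(\xi)\equiv\Omega_h^{\rm s}$ gives $\delta(h)\le C\sqrt h$. ∎

## 5 Necessity of the Conditions

We now show that each condition is necessary for its bound, whatever the channels are. The proof uses one family of plants.

Given the channels, choose vectors $p_j\in\mathbb R^n$ and $\gamma_j\in\mathbb R^N$. Introduce states $x_0\in\mathbb R^n$, $y_j\in\mathbb R$ and $s\in\mathbb R$, with respective velocities
$$-x_0+B(\xi)u+E(\xi)w,\qquad -y_j+s\,\gamma_j^T\xi,\qquad -s .$$
This *test plant* has the given channels. In the coordinates $z_j=y_j+p_j^Tx_0$,
$$z_j^+=(1-h)z_j+h\Phi_j,\qquad \Phi_j=s\,\gamma_j^T\xi+p_j^T(B(\xi)u+E(\xi)w),\qquad s^+=(1-h)s. \tag{4}$$
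We write states as $(x_0,z,s)$, take $h<1$, and set
$$\mathcal X=\{\|x_0\|_\infty\le R,\ \|z\|_\infty\le R,\ |s|\le1\}.$$

Let $M$ bound $\|B(\xi)u+E(\xi)w\|_\infty$ and all $|p_j^T(B(\xi)u+E(\xi)w)|$, and require $R\ge M+3$. Then the constraints on $x_0$ and $s$ are preserved automatically. Assumption 1 holds with $u=0$, $h_0=1$, and the box $\|x_0\|_\infty,\|z\|_\infty\le M+2$, $|s|\le \bar s$ for a small $\bar s>0$.

**Theorem 2.** Fix the channels. In each of the following cases there is a test plant, with at most $N+1$ added states, that satisfies Assumption 1 and obeys the stated bound for all small $h$.

1. If (C0) fails, $\delta(h)\ge ch$.
2. If (C1) fails, $\delta(h)\ge c\sqrt h$.
3. If (C2) fails, $\delta(h)\ge c$.

*Proof.* Write $\delta=\delta(h)$. We may assume $\delta<1$.

**Part 1.** If (C1) also fails, use Part 2. So assume (C1), which gives $B(\xi)\mathcal U=\sum_k\xi_kB_k\mathcal U$ by comparison of support functions.

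Take $p_1,\dots,p_N$ violating (C0), and put $m_k=\sigma_{\mathcal U}(B_k^Tp_k)$ and $\nu_k=\sigma_{\mathcal W}(E_k^Tp_k)$. The violation implies
$$\kappa=\min_{u\in\mathcal U}\max_k\,(p_k^TB_ku+m_k)>0 .$$
Set $\gamma_k=(R+m_k-\nu_k)e_k$, and choose $u_k\in\mathcal U$ with $p_k^TB_ku_k=-m_k$.

At $\xi=e_k$, the input $su_k$ gives $\Phi_k=s(R-\nu_k)+p_k^TE_kw\in[-R,R]$ and $|\Phi_j|\le M$ for $j\ne k$. For general $\xi$, choose $u$ with $B(\xi)u=s\sum_k\xi_kB_ku_k$. Thus $\Omega^{\rm s}_h=\mathcal X$.

It follows that $(1-\delta)(0,R\mathbf 1,1)\in\Omega^{\rm u}_h$. Whatever input is used at this state, some vertex $k$ and some disturbance give
$$z_k^+\ge(1-\delta)R+h(\kappa-\delta M).$$
Since $z_k^+\le R$, we obtain $\delta\ge h\kappa/(R+M)$.

**Part 2.** Take $p$ violating (C1). Put $g(\xi)=\sigma_{\mathcal U}(B(\xi)^Tp)$ and $\nu_k=\sigma_{\mathcal W}(E_k^Tp)$.

*Choice of the plant.* Since $g$ is convex and polyhedral, a fixed finite subset of $\Xi$ contains a maximizer of $\alpha^T\xi-g(\xi)$ for every $\alpha\in\mathbb R^N$. For $\alpha=(g(e_k))_k$, this objective vanishes at the vertices of $\Xi$ and is positive at the barycenter. So no vertex of $\Xi$ is a maximizer for nearby $\alpha$.

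Among finitely many closed sets covering a neighborhood, one has interior. Hence a single non-vertex point $\xi^*$ is a maximizer for all $\alpha$ in a nonempty open set $O$. We may take $O$ invariant under addition of multiples of $\mathbf 1$.

Choose $a$ with $a+\nu\in O$ and $a^T\xi^*=0$. Since $\xi^*$ is not a vertex, there is $d$ with $d^T\xi^*=0$ and $\sum_k\xi^*_kd_k^2>0$. Take $d$ and $\eta\in(0,1/4]$ so small that
$$s(a\pm d)+\nu\in O\quad\text{for }s\in[1-2\eta,1].$$
With a large constant $\Lambda$, define
$$b=\nu^T\xi^*-g(\xi^*),\quad p_1=p_2=p,\quad\gamma_{1,2}=\Lambda\mathbf 1+a\pm d,\quad R=\Lambda(1-\eta)+b .$$

*A point of $\Omega_h^{\rm s}$.* Let the scheduled input minimize $p^TB(\xi)u$. Since $p^TE(\xi)w\le\nu^T\xi$, the choice of $O$ gives
$$\Phi_j\le\Lambda s+b\quad\text{for }s\in[1-2\eta,1]. \tag{5}$$
For large $\Lambda$, we also have $\Phi_j\le R$ on $0\le s\le1-2\eta$, and $\Phi_j\ge-M$ on $0\le s\le1$.

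Let $h\le\eta$ and $s_t=(1-h)^t$, and let $T$ be the first $t$ with $s_t\le1-\eta$. Then $s_T\ge1/2$ and $hT\ge\eta$. Define $\zeta_0,\dots,\zeta_T$ by
$$\zeta_{t+1}=(1-h)\zeta_t+h(\Lambda s_t+b),\qquad\zeta_T=R .$$
The increments of $(\zeta_t-R)/s_t$ equal $h\Lambda(s_t-1+\eta)/s_{t+1}$. They are positive for $t<T$, and their sum is at most $\Lambda\eta(1/s_T-1)\le\Lambda/4$. Hence $0\le\zeta_t\le R$ for large $\Lambda$.

Start from $x^*=(0,\zeta_0\mathbf 1,1)$. By (5), $z_j\le\zeta_t$ up to time $T$, and afterwards $\Phi_j\le R$. The constraints therefore hold forever, so $x^*\in\Omega^{\rm s}_h$.

*The unscheduled controller.* Start from $(1-\delta)x^*$, with a feedback that keeps $\Omega^{\rm u}_h$ invariant. Draw vertices $k_0,k_1,\dots$ independently with law $\xi^*$, and at vertex $k$ choose $w$ with $p^TE_kw=\nu_k$.

The input $u_t$ is independent of $k_t$, so $\mathbb E\,p^TB_{k_t}u_t\ge-g(\xi^*)$. By (4), at time $T$,
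$$\mathbb E\,\frac{z_1+z_2}2\ge(1-\delta)R-\delta|b|,\qquad \frac{z_1-z_2}2=(1-\delta)\,h\,s_{T-1}\,\Sigma,$$
where $\Sigma=\sum_{t<T}d_{k_t}$. The terms of $\Sigma$ are independent, bounded, centered and of positive variance. Hölder's inequality gives
$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge c\sqrt T.$$
Consequently,
$$R\ge\mathbb E\max(z_1,z_2)\ge(1-\delta)R-\delta|b|+c(1-\delta)\sqrt h ,$$
which yields $\delta\ge c\sqrt h$.

**Part 3.** Take $p,a$ violating (C2). After adding a multiple of $\mathbf 1$ to $a$, we have $\underline H(p,a)=0$ and $\overline H(p,a)=2\kappa>0$. Set $p_1=p$ and $\gamma_1=R\mathbf 1+a$, with $R$ large.

At $s=1$, every $\xi$ has an input $u$ with $|\Phi_1|\le R$ for all $w$. By symmetry of $\mathcal W$, the input $su$ does the same for $|s|\le1$. Thus $\Omega^{\rm s}_h=\mathcal X$.

Start an unscheduled controller from $(1-\delta)(0,R,1)$. At each step, some $\xi,w$ give
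$$\Phi_1\ge R+2\kappa-(1-s)(R+\|a\|_\infty).$$
Put $t_0=\kappa/(2R+2\|a\|_\infty)$, and suppose $\delta\le t_0$. For $t\le t_0/h$ we have $1-s\le2t_0$, so $\Phi_1\ge R+\kappa$ and $z_1^+\ge z_1+h\kappa$. Summing gives $\delta R\ge\kappa t_0$. Hence $\delta\ge\min(t_0,\kappa t_0/R)$. ∎

Theorems 1 and 2 solve Problem 1. In the following table, the examples are scalar, with $u,w,\theta\in[-1,1]$ and $\theta=\xi_1-\xi_2$.

| Channels | Worst order of $\delta(h)$ | Example of $B(\xi)u+E(\xi)w$ |
|---|---|---|
| (C0) | $0$ | $(1+\theta)u+w$ |
| (C1), not (C0) | $h$ | $u+\theta w$ |
| (C2), not (C1) | $\sqrt h$ | $\theta u+w$ |
| not (C2) | $1$ | $\theta(u+w)$ |

Thus, under Assumption 1, a gain in size can survive the limit $h\to0$ only if the parameter enters both $B$ and $E$.

## 6 Affine Parameter-Dependent Control Laws

A *design* consists of a 0-symmetric polytope $S\subseteq\mathcal X$ with nonempty interior and a gain $K(\xi)=\sum_k\xi_kK_k$. We require that $K(\xi)S\subseteq\mathcal U$, and that $u=K(\xi)x$ keeps $S$ invariant for some step $h_1>0$. By convexity it then does so for all $h\le h_1$. The intersection of the slices in [1], together with its gain, has this form.

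With one scheduling variable, we will feed the gain a forecast $q$ of the parameter and penalize the accumulated forecast error. Given $L\ge1$, $\kappa>0$ and $h,\varepsilon\in(0,1]$, the penalty $\psi$ is the even convex function with $\psi(0)=0$ defined as follows. For $\alpha\ge0$, its derivative is $\sqrt\varepsilon\tan(\kappa\sqrt\varepsilon\,\alpha/h)$ until this value reaches $L$, and is $L$ afterwards.

**Lemma 5.** For every $L\ge1$ there are $\kappa,\eta>0$, independent of $h$ and $\varepsilon$, with the following property. Let $\phi_i(\theta,q)=a_i+b_i(\theta+q)+d_i\theta q$ be finitely many functions, with coefficients in $[-L,L]$ and $\phi_i(q,q)\le0$ on $[-1,1]$. For any weights $\omega_i>0$ and any $\alpha'\in\mathbb R$, there is $q\in[-1,1]$ such that, for both $\theta=\pm1$,
$$\sum_i\omega_ie^{\eta(\phi_i(\theta,q)+\Delta)}\le e^{\eta\varepsilon}\sum_i\omega_i,\qquad\Delta=\frac{\psi(\alpha'+h(\theta-q))-\psi(\alpha')}h .$$

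The proof is in Appendix A.

**Theorem 3.** Consider plants with constant $E$ that satisfy Assumption 1.

1. If $N=2$, every design satisfies $(1-Ch^{2/3})S\subseteq\Omega^{\rm u}_h$ for small $h$.
2. There is such a plant with $N=2$ and a design with $S=\mathcal X$ for which $\delta(h)\ge ch^{2/3}$ for small $h$.
3. There is such a plant with $N=3$ and a design with $S=\mathcal X$ for which $\delta(h)\ge c\sqrt h$ for small $h$. This matches Theorem 1.

*Proof.* **Part 1.** Rescale time so that $h_1=1$. Write $\theta=\xi_1-\xi_2$ and $S=\{y:p_i^Ty\le1,\ i=1,\dots,n_f\}$. Let $\|\cdot\|_S$ be the norm with unit ball $S$, or its induced matrix norm. Decompose
$$A(\theta)+B(\theta)K(q)=\bar A(\theta,q)+(\theta-q)D,$$
where $D$ is constant and $\bar A(\theta,q)=\bar A(q,\theta)$ is affine in each argument.

*Change of variables.* Consider a state $x=(I+\alpha D)y$ with $y\in S$ and $|\alpha|\,\|D\|_S\le1/4$. Apply $u=K(q)y\in\mathcal U$, and set
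$$\alpha'=(1-2h)\alpha,\qquad\alpha^+=\alpha'+h(\theta-q),\qquad\tilde y=y+h(\bar A(\theta,q)y+Ew).$$
Direct substitution gives
$$x^+-(I+\alpha^+D)\tilde y=\alpha^+D(y-\tilde y)+h\alpha(2I+A(\theta))Dy .$$
For small $h$, we have $\|\alpha^+D\|_S\le1/2$. So, for a constant $L\ge1$,
$$x^+=(I+\alpha^+D)y^+,\qquad\|y^+-\tilde y\|_S\le Lh(|\alpha|+h). \tag{6}$$

Define $\phi_i(\theta,q)=p_i^T(y+\bar A(\theta,q)y)+\sigma_{\mathcal W}(E^Tp_i)-1$. Invariance of the design gives $\phi_i(q,q)\le0$. Moreover,
$$p_i^T\tilde y-1\le(1-h)(p_i^Ty-1)+h\phi_i(\theta,q). \tag{7}$$
Enlarge $L$ so that $L\ge8\|D\|_S$ and $L$ bounds the coefficients of all $\phi_i$ for $y\in S$.

*A potential.* Take $\kappa,\eta$ from Lemma 5 and put $\varepsilon=h^{2/3}$. The slope of $\psi$ saturates before $|\alpha|=\pi h/(2\kappa\sqrt\varepsilon)=\pi\varepsilon/(2\kappa)$. Hence
$$\psi(\alpha)\ge L|\alpha|-C\varepsilon. \tag{8}$$
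Define the convex function $V$ and the set $Q$ by
$$V(y,\alpha)=\frac h\eta\log\sum_ie^{\eta(p_i^Ty-1)/h}+\psi(\alpha),\qquad Q=\{(I+\alpha D)y:V(y,\alpha)\le0\}.$$
The function $V$ is 1-Lipschitz in $y$ for $\|\cdot\|_S$, and it exceeds $\|y\|_S-1+\psi(\alpha)$ by an amount in $[0,Ch]$. By (8), for small $h$, the inequality $V\le0$ implies $y\in S$ and $|\alpha|\le2/L$. It also follows that
$$(1-Ch)S\subseteq Q\subseteq(1+C\varepsilon)S. \tag{9}$$

*One step.* Let $V(y,\alpha)\le0$. Choose $q$ by Lemma 5, with $\omega_i=e^{(1-h)\eta(p_i^Ty-1)/h}$. For $\theta=\pm1$ and all $w$, (7) gives
$$V(\tilde y,\alpha^+)\le\frac h\eta\log\sum_i\omega_i+\psi(\alpha')+h\varepsilon .$$
By Hölder's inequality, the first term is at most $(1-h)(V(y,\alpha)-\psi(\alpha))+h^2\eta^{-1}\log n_f$. By convexity, $\psi(\alpha')\le(1-2h)\psi(\alpha)$. Using (6) and (8), we get
$$V(y^+,\alpha^+)\le h\big(L|\alpha|-\psi(\alpha)\big)+h\varepsilon+Ch^2\le Ch\varepsilon .$$

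For small $h$ we have $V(0,0)\le-1/2$. By convexity, multiplying $(y^+,\alpha^+)$ by $1-2Ch\varepsilon$ therefore returns it to $\{V\le0\}$. Since $(y^+,\alpha^+)$ is bounded, $x^+$ is within $O(h\varepsilon)$ of $Q$. Together with (9), this shows that $Q$ has defect $C\varepsilon$. Condition (C2) holds because $E$ is constant, so Lemma 4 and (9) complete the proof.

**Part 2.** Let $x=(y,z)\in\mathbb R^2$, and let $\mathcal X$ be the unit $\ell_1$ ball. The inputs are $(u_y,u_z)\in\mathcal X$ and $v\in[-1,1]$. There is no disturbance, $|\theta|\le1$, and
$$f=(y+u_y+\theta z-v,\ \ z+u_z-\theta v). \tag{10}$$
The law $(u_y,u_z)=-x$, $v=\theta z$ gives $x^+=(y,(1-h\theta^2)z)$, so it keeps $\mathcal X$ invariant for $h\le1$. With $(u_y,u_z)=-2x$ and $h_0=1/2$, it maps $\mathcal X/2$ into $\mathcal X/4$. Thus Assumption 1 holds.

Suppose $(1-\delta)\mathcal X\subseteq\Omega^{\rm u}_h$ for some $\delta\in(0,10^{-3}]$; otherwise there is nothing to prove. The function
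$$F(a)=1-\max_{x\in\Omega^{\rm u}_h}(ay+z)$$
is concave and takes values in $[0,\delta]$ on $[-1,1]$. Its slopes on $[-1/2,1/2]$ therefore lie in $[-2\delta,2\delta]$.

For $|a|\le1/2$, a maximizer has $z\ge1-2\delta\ge1/2$. Fix its unscheduled input, and put $\beta=16\delta$. For $\theta=-a\pm1/2$, evaluate $(a\pm\beta)y^++z^+$, and average over the two signs. The terms containing $v$ cancel, and $au_y+u_z\ge-1$. Hence
$$F(a)-\frac{F(a+\beta)+F(a-\beta)}2\ \ge\ h\big(z(\beta/2-a^2)-\delta\big). \tag{11}$$

For $|a|\le2\sqrt\delta$, the right side is at least $h\delta$. So at each such point of the grid $\beta\mathbb Z$, the chord slope of $F$ drops by at least $h/8$. There are at least $1/(8\sqrt\delta)$ such points. Thus $h/(64\sqrt\delta)\le4\delta$, that is, $\delta\ge(h/256)^{2/3}$.

**Part 3.** Now let $y,u_y,v,\theta\in\mathbb R^2$, with $\mathcal X$ the unit $\ell_1$ ball of $\mathbb R^3$. The parameter $\theta$ ranges over a triangle containing the unit disc, and $v$ over a 0-symmetric box containing that triangle. In (10), replace $-\theta v$ by $\theta^TJv$, where $J$ is the rotation by a right angle. The same laws give invariance of $\mathcal X$ and Assumption 1, because $\theta^TJ\theta=0$.

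Repeat the argument of Part 2 with $ay_1+z$ in the definition of $F$, and with $\theta=aJe_1\pm e_1/2$. The terms containing $v$ cancel again, and (11) holds without the term $a^2$. The slope now drops by at least $h/8$ at every grid point in $[-1/4,1/4]$. There are at least $1/(64\delta)$ of them, so $\delta\ge\sqrt{h/2048}$. ∎

## 7 Representational Complexity

The sets constructed above have no prescribed number of facets. If that number is fixed in advance, as in [1], the measurement can decide whether any RCI polytope exists.

**Theorem 4.** Let $n\ge3$ be odd and $\rho\ge2$. There is a plant with $N=2(n-1)$, $E=I$, $\mathcal X=[-1,1]^n$ and matrix entries of size at most $112\rho n$ such that:

1. an affine gain $K(\xi)$ keeps the box $\mathcal X$ invariant for every $h\le1$;
2. for small $h$, nonempty unscheduled RCI polytopes exist, and $(1-C\sqrt h)\mathcal X\subseteq\Omega_h^{\rm u}$;
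3. for every $h>0$, every nonempty unscheduled RCI polytope has at least $\rho^{\,n-1}$ facets.

*Proof.* Put $d=n-1$, $\Lambda=112\rho d$ and $x=(y,z)\in\mathbb R^d\times\mathbb R$. Let $J$ be block diagonal, each block a planar rotation by a right angle. Take $\|\theta\|_1\le1$, the input $v\in[-1,1]^d$, $\mathcal W=\mathcal X/2$, and
$$f=-x+w+\Lambda\,(\theta z-v,\ \theta^TJv).$$

The law $v=\theta z$ gives $x^+=(1-h)x+hw$. This proves Part 1, and also Assumption 1 with $S_0=\frac34\mathcal X$. The inclusion in Part 2 follows from Theorem 1. By (3), any sufficiently close inner polytopic approximation of $Q_0$ is unscheduled RCI.

For Part 3, let $Q$ be a nonempty unscheduled RCI polytope. It contains a translate of $h\mathcal W$, so it is full-dimensional. For $x\in Q$, fix an invariance-inducing input $v$ and define the convex set
$$\mathcal N_x=\{a\in\mathbb R^d:\ x\text{ maximizes }a^Ty+z\text{ over }Q\}.$$

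Let $a\in\mathcal N_x$ with $\|a\|_1\le1/8$. Invariance requires $(a,1)^Tf\le0$ for all $\theta$ and $w$. For $\theta=Ja+\zeta$ we have
$$a^T(\theta z-v)+\theta^TJv=\zeta^T(za+Jv).$$
Taking $\zeta=\pm e_j/2$ and $w=(0,1/2)$ yields
$$\tfrac12+\tfrac\Lambda2\|za+Jv\|_\infty\le a^Ty+z\le z+\tfrac18\le\tfrac98 .$$
Thus $z\ge3/8$ and $\|a+Jv/z\|_\infty\le10/(3\Lambda)$. The input $v$ does not depend on $a$. Hence any two points of $\mathcal N_x$ with $\ell_1$ norm at most $1/8$ are within $\ell_\infty$ distance $7/\Lambda$ of each other.

Now take any $a$ with $\|a\|_\infty\le1/(16d)$, and choose $x$ with $a\in\mathcal N_x$. The cube of radius $1/(16d)>7/\Lambda$ around $a$ lies in the $\ell_1$ ball of radius $1/8$. By convexity, all of $\mathcal N_x$ is therefore within $7/\Lambda$ of $a$.

The vector $(a,1)$ is a nonnegative combination of the normals of the facets through $x$. One of these normals has a positive last entry, and it can be scaled to $(a',1)$ with $a'\in\mathcal N_x$. So cubes of radius $7/\Lambda$, at most one per facet, cover the cube of radius $1/(16d)$. Comparing volumes shows that there are at least $(\Lambda/(112d))^d=\rho^{\,n-1}$ facets. ∎

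## 8 Examples

### 8.1 Double integrator

The first example of [1] has the form
$$x^+=(1+\theta)(A_0x+B_0u)+E_0w,\qquad|\theta|\le\bar\theta .$$
This is (1) with $h=1$ and $A(\theta)=(1+\theta)A_0-I$. Its two maximal sets coincide for every $\bar\theta$.

To see this, take $x\in\Omega_1^{\rm s}$ and its scheduled input at $\theta=\bar\theta$, and put $v=(1+\bar\theta)(A_0x+B_0u)$. Then $v+E_0\mathcal W\subseteq\Omega^{\rm s}_1$. By symmetry and convexity, $\lambda v+E_0\mathcal W\subseteq\Omega^{\rm s}_1$ for all $|\lambda|\le1$. So the same input works for every $\theta$.

In [1], the intersection of the slices is reported to have volume 21.79, and the maximal RCI set without scheduling to have volume 19.37. If the former set is invariant, the latter cannot be maximal. Individual slices can still exceed $\Omega_1^{\rm u}$. The example also shows that a particular plant can lose less than the worst case for its channels.

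### 8.2 Van der Pol oscillator

The LPV model in the second example of [1] is the Euler discretization of
$$f=(x_2,\ -x_1+\theta x_2+u),\qquad\theta\in[0,2].$$
With $u=-3x_2$, the form $x_1^2+x_2^2+\epsilon x_1x_2$ is a common strict Lyapunov function for small $\epsilon>0$. A small sublevel set therefore satisfies Assumption 1. The matrix $B$ is constant, so Theorem 1 gives $\delta(h)=O(h)$ for this LPV model.

## 9 Conclusion

For strictly feasible polytopic LPV models with separate symmetric constraints, the worst-case value of the scheduling measurement has order $0$, $h$, $\sqrt h$ or $1$ as the Euler step tends to zero. The input and disturbance channels decide which. With a constant disturbance matrix, a fixed affine design in one scheduling variable loses only $O(h^{2/3})$, and this is sharp. Even when the gain in size vanishes, the measurement can reduce the number of facets exponentially.

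The lower bounds on size concern the scaling factor $\delta(h)$, and we do not claim that they are sharp for volume. Whether the rate-dependent bound in Theorem 1 is sharp for $\tau\gg h$ remains open. Mixed state-input constraints and quadratic performance bounds are not treated.

## Appendix A. Proof of Lemma 5

Put $s=\psi'(\alpha')$ and $\varrho=\varepsilon+s^2$. Let $\lambda\in(0,1/(2L)]$ be a constant to be fixed below. For $m\in[-1,1]$, set
$$v=1-m^2,\qquad q=m+\lambda vs,\qquad r=(m+q)/2 .$$
Since $|q-m|\le v/2$, we have $|q|\le1$ and $1-r^2\ge v/2$. Let $\theta=\pm1$ be random with mean $m$. Then $\mathbb E(\theta-q)=-\lambda vs$ and $\mathbb E(\theta-q)^2\le2v$.

*The penalty.* Almost everywhere, $0\le h\psi''\le\kappa(\varepsilon+\psi'^2)$. So the logarithmic derivative of $\varepsilon+\psi'^2$ is at most $2\kappa L/h$ in absolute value. If $\kappa\le1/(8L)$, then $\varepsilon+\psi'^2\le2\varrho$ within distance $2h$ of $\alpha'$. Consequently,
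$$\Delta\le s(\theta-q)+\kappa\varrho(\theta-q)^2,\qquad\Delta^2\le2\varrho(\theta-q)^2,$$
and hence
$$\mathbb E\Delta\le-\lambda vs^2+2\kappa v\varrho,\qquad\mathbb E\Delta^2\le4v\varrho. \tag{12}$$

*The functions $\phi_i$.* Fix $i$ and drop the index. Put $g(t)=\phi(t,t)$, so that $g\le0$ and $|g'|\le4L$ on $[-1,1]$. The point $t=r+(1-r^2)g'(r)/(8L)$ lies in $[-1,1]$. Expanding the inequality $g(t)\le0$ about $r$ gives
$$(1-r^2)g'(r)^2\le10L|g(r)| .$$
Direct calculation also gives
$$\mathbb E\phi=g(r)-d(q-r)^2,\qquad\operatorname{Var}\phi=v\big(g'(r)/2+d(q-r)\big)^2 .$$
We have $(q-r)^2\le\lambda^2vs^2$ and $|\phi|\le4L$. Thus, for a constant $C_1\ge1$ depending only on $L$,
$$\mathbb E\phi\le-|g(r)|+C_1\lambda^2vs^2,\qquad\mathbb E\phi^2\le C_1\big(|g(r)|+\lambda^2vs^2\big). \tag{13}$$

*Choice of constants.* Fix $\lambda=\min\{1/(2L),1/(4C_1)\}$. Then choose $\kappa\le1/(8L)$ and $\eta\le\min\{1/(6L),1/(2C_1)\}$ with $2\kappa+8\eta\le\lambda/2$.

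Since $|\Delta|\le2L$, we have $\eta|\phi+\Delta|\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$, together with (12) and (13), gives
$$\frac{\mathbb Ee^{\eta(\phi+\Delta)}-1}\eta\le-(1-2\eta C_1)|g(r)|-\lambda(1-2C_1\lambda)vs^2+(2\kappa+8\eta)v\varrho\le\varepsilon .$$

Multiply by $\omega_i$ and sum over $i$. The functions
$$F_\pm(m)=\sum_i\omega_i\Big(e^{\eta(\phi_i+\Delta)}\big|_{\theta=\pm1,\ q=q(m)}-e^{\eta\varepsilon}\Big)$$
are continuous and satisfy the hypothesis of Lemma 2. That lemma provides the required $q$. ∎
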